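# EchelonCut: Learning Multi-Stage Inventory Control with the Samples of a Single Stage

Claude

*Autonomous unpublished manuscript*

## Abstract

The Clark–Scarf serial system is the basic model of a supply chain with many stages. We determine how many demand samples are needed to learn a $(1+\varepsilon)$-optimal policy with probability $1-\delta$, assuming only that demand has a finite mean. Let $H_j$ be the holding cost at stage $j$, let $b$ be the backorder cost, and put $\kappa_j=(b+H_j)^2/(bH_j)$. For every cost vector, $\Theta(\max_j\kappa_j\cdot\varepsilon^{-2}\log(1/\delta))$ samples of each lead-time demand are necessary and sufficient, with universal constants. The number of stages does not appear: a chain is as hard to learn as its hardest stage standing alone. We also determine the requirement of each individual stage, up to a polylogarithmic factor in the cost ratios.

Our algorithm thresholds running sums of the samples. The analysis shows that such thresholds are exactly optimal for the true demand under a random vector of holding costs, and that the law of this vector does not depend on the demand.

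## 1 Introduction

Control policies are often computed from samples because the distribution of the disturbances is unknown. When a policy consists of many interdependent decisions, an error in one changes the problem faced by the next. It is therefore natural to expect the sample complexity to grow with the number of decisions.

Inventory control is a standard test of this expectation. For one stage, the newsvendor problem, the distribution-free sample complexity of a $(1+\varepsilon)$-approximation is known up to constants [Levi et al., 2007, 2015; Cheung and Simchi-Levi, 2019]. For the serial system of Clark and Scarf [1960], Zhang et al. [2025] give upper and lower bounds that match in the order of $\varepsilon$. To our knowledge, the correct dependence on the number of stages and on the costs has remained open.

Our results are as follows.

- We determine the number of samples per stage up to a universal constant, for every cost vector and every number of stages (Theorem 1).
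- We show that stage $j$ needs only as many samples as its own newsvendor problem, up to a factor $O(\log^3(2+b/H_j))$ (Theorem 1).
- When the data are single-period demands, we give an upper bound for all chains. We also give a nearly matching lower bound for a class that includes linearly growing holding costs (Theorem 2).
- We transfer the upper bounds to periodic-review control, with average or discounted cost, against all nonanticipating policies (Proposition 8).

## 2 Problem formulation

**Notation.** Write $[m]=\{1,\dots,m\}$, $x\wedge y=\min(x,y)$ and $x^+=\max(x,0)$. For nonnegative numbers or functions, $f\approx_\eta g$ means $e^{-\eta}g\le f\le e^{\eta}g$ pointwise.

**Stages and costs.** Goods flow from an outside supplier through stages $m,m-1,\dots,1$ to the customer. The holding costs $H_1\ge\dots\ge H_m>0$ and the backorder cost $b>0$ are known. Set $H_{m+1}=0$. The demand during the lead time of stage $j$ is $D_j\sim P_j$. The $D_j$ are independent, nonnegative and integrable, and their laws are unknown.

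**Plans.** A *plan* consists of random variables $X_m,\dots,X_0$ such that $X_j$ is independent of $D_j$ for each $j\in[m]$, and
$$O_j:=X_j-D_j-X_{j-1}\ge0\quad(j\in[m]),\qquad B:=-X_0\ge 0 .$$
Here $X_j$ is the echelon inventory position of stage $j$, $O_j$ is the stock left there, and $B$ is the backlog. The cost of the plan is
$$\mathbb E\Big[\sum_{j=1}^m H_jO_j+bB\Big].\tag{1}$$
Let $C^*$ be the infimum of (1) over plans. Section 6 derives (1) from the dynamic system.

**Base-stock levels.** A vector $y\in[0,\infty]^{m-1}\times[0,\infty)$ defines the plan
$$X_m=y_m,\qquad X_j=y_j\wedge(X_{j+1}-D_{j+1})\quad(0\le j<m),$$
where $y_0=0$. Its cost is denoted $C(y)$.

**Sampling models.** In the *stage model*, the learner receives $n_j$ independent samples of each $P_j$.

In the *period model*, stage $j$ has a known integer lead time $L_j\ge1$, and $P_j$ is the $L_j$-fold convolution of one unknown single-period law. The learner receives $n$ independent samples of that law. We write $L=\sum_jL_j$ and $\Lambda_j=L_1+\dots+L_j$, with $\Lambda_0=0$.

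**Goal.** A possibly randomized learner is *$(\varepsilon,\delta)$-accurate* if, for all demand laws in the model, its output $\hat y$ satisfies $C(\hat y)\le(1+\varepsilon)C^*$ with probability at least $1-\delta$.

### 2.1 Two-stage example

For $m=2$ and continuous demand, the optimal levels solve the newsvendor equations
$$\mathbb P(D_1\le y_1)=\frac{b+H_2}{b+H_1},\qquad \mathbb P(D_1\le y_1,\ D_1+D_2\le y_2)=\frac{b}{b+H_1}.$$
The levels thus act as successive filters on the running sum of demands.

The equations can also be solved for $H_1,H_2$ given $y_1,y_2$. Hence levels estimated from data are exactly optimal for *some* holding costs. We will bound the error in these implied costs. This avoids bounding the error in the levels, which can be arbitrarily large.

## 3 Related work

**Learning inventory policies.** Levi et al. [2007] gave distribution-free relative-error guarantees for the newsvendor and its multi-period extension. Levi et al. [2015] sharpened the newsvendor bound, and Cheung and Simchi-Levi [2019] proved a matching lower bound.

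The closest work is Zhang et al. [2025], who analyze sample average approximation for discounted serial systems. We study a different learner and obtain the minimax dependence on the stages and costs.

Xie et al. [2024], Qin et al. [2026] and Han et al. [2026] study the effect of the time horizon at a single location, with bounded demand and additive error. Jin et al. [2024] obtain additive welfare guarantees for posted pricing that do not depend on the number of independent buyers.

**Structure of serial systems.** Optimality of echelon base-stock policies is due to Clark and Scarf [1960] and Federgruen and Zipkin [1984]. The cost accounting behind (1) follows Chen and Zheng [1994]. For newsvendor characterizations and bounds, see van Houtum et al. [1996] and Shang and Song [2003]. Our Lemma 3 reads this classical characterization in reverse and allows atoms.

**Sequential thresholds.** Joshi et al. [2025] set a cascade of thresholds, one at a time on a shared sample, and control the resulting weighted risks in expectation. Algorithm 1 is a unit-cost cascade of this type whose scores are running sums. Robinson [1995] used a similar Monte Carlo scheme for airline booking limits.

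The exact law in Lemma 4 is that of statistically equivalent blocks [Wald, 1943; Tukey, 1947]. Resampling survivors is familiar from multilevel splitting [Cérou and Guyader, 2007]. Shrinking empirical tails, as our trimming step does, is used in auction learning [Guo et al., 2019].

## 4 Algorithms

### 4.1 EchelonCut-Base

The base procedure treats a block of stages $i+1,\dots,k$. It maintains a list of running sums, called *particles*, and removes the largest ones at each stage.

> **Algorithm 1: EchelonCut-Base**
>
> **Input:** indices $0\le i<k\le m$, a starting law $\mu$ on $[0,\infty)$, an integer $s\ge2$.
>
> 1. For $i\le j\le k$, set $s_j=s+\big\lceil s\,(H_{j+1}-H_{k+1})/(b+H_{k+1})\big\rceil$.
> 2. Draw $s_i-1$ independent particles from $\mu$.
> 3. For $j=i+1,\dots,k$:
>    - Add a separate unused sample of $P_j$ to each particle.
>    - If $s_j=s_{j-1}$, set $\hat y_j=\infty$.
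>    - Otherwise rank the particles, breaking ties by fresh uniform tags. Let $\hat y_j$ be the value of the $s_j$-th smallest. Keep only the $s_j-1$ particles ranked below it, in their original order.
> 4. Return $\hat y_{i+1},\dots,\hat y_k$ and the $s-1$ surviving particles.

The top level $\hat y_m$ is always finite, since $H_m>H_{m+1}$.

### 4.2 EchelonCut

Stages with high holding costs remove most of the particles, while stages with low holding costs need many particles. A single block would pay the product of these two requirements. The full algorithm avoids this by replenishing the list between blocks. It first trims the survivors, which protects against heavy tails.

Let $\mu^0$ denote the point mass at zero.

> **Algorithm 2: EchelonCut**
>
> **Input:** endpoints $0=k_0<\dots<k_R=m$ with $H_{k_r+1}\le b$ for $1\le r<R$; accuracies $\eta_r\in(0,1/200]$; failure probabilities $\delta_r\in(0,1)$.
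>
> For $r=1,\dots,R$, write $i=k_{r-1}$, $k=k_r$, $\eta=\eta_r$, and do the following.
>
> 1. Set $\ell=\eta^{-2}\log(6/\delta_r)$, $\tau=H_k/(b+H_k)$ and $s=\lceil\ell/\tau\rceil$.
> 2. Run Algorithm 1 with input $(i,k,\mu^{r-1},s)$.
> 3. Discard the $u=\lceil2\eta\ell\rceil$ largest survivors. Let $\mu^r$ be the empirical law of the $M=\lfloor(1-9\eta)s\rfloor$ largest that remain.
>
> Return $\hat y$.

Since $\eta\ell\ge1$ and $\ell\le s$, we have $u+M\le(1-6\eta)s\le s-1$, so step 3 is well defined. The running time is dominated by one sort per stage.

## 5 Theoretical guarantees

Throughout, $\varepsilon\le1/256$ and $\delta\le1/8$. The letter $K$ denotes a universal constant, which we do not optimize. Put
$$n_0=\frac{\log(1/\delta)}{\varepsilon^2},\qquad \kappa_j=\frac{(b+H_j)^2}{bH_j},\qquad \rho_j=2+\Big(\log_2\frac{b\wedge H_1}{H_j}\Big)^+ .$$

**Theorem 1 (Stage model).** Fix any $m$ and any cost vector.

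1. *(Equal sample sizes.)* If $n_j\ge Kn_0\max_l\kappa_l$ for every $j$, then EchelonCut with suitable inputs is $(\varepsilon,\delta)$-accurate.
2. *(Stagewise sample sizes.)* The same holds if $n_j\ge Kn_0\,\kappa_j\rho_j^3$ for every $j$.
3. *(Lower bound.)* Every $(\varepsilon,\delta)$-accurate learner has $n_j\ge n_0\kappa_j/216$ for every $j$.

Parts 1 and 3 show that the optimal common sample size is $\Theta(n_0\max_j\kappa_j)$.

**Theorem 2 (Period model).**

1. For all costs and lead times, there is an $(\varepsilon,\delta)$-accurate learner with
$$n\le Kn_0\min\Big\{L\max_j\kappa_j,\ \sum_jL_j\kappa_j\rho_j^3\Big\}.$$
2. Suppose that $H_1\le b$ and $H_j/H_1\ge(L_j+\dots+L_m)/L$ for all $j$. Then the optimal sample size $n^*$ satisfies
$$\frac{n_0}{3072}\cdot\frac{Lb}{H_1}\ \le\ n^*\ \le\ Kn_0\,\frac{Lb}{H_1}\Big(1+\log_2\frac{H_1}{H_m}\Big)^4 .$$

For example, take unit lead times, $H_j=(m-j+1)h$ and $b\ge mh$. Then $n^*$ has order $n_0b/h$, up to a factor $\log^4(2m)$.

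We now state the steps of the upper bound. All proofs are in Appendix A.

### 5.1 Thresholds are optimal for their implied costs

For $H\ge0$ and an integrable law $\mu$ on $[0,\infty)$, define the newsvendor function
$$N_{H,\mu}(z)=\int\big[H(z-w)^++b(w-z)^+\big]\mu(dw).$$
It is convex, with right derivative $(b+H)\mu((-\infty,z])-b$. For a nonnegative function $f$, define
$$\mathcal T^{y}_{j,H}f(z)=H(z-y)^++\mathbb E f\big((z\wedge y)-D_j\big),$$
$$\mathcal T_{j,H}f(z)=\inf_{x\le z}\big\{H(z-x)+\mathbb Ef(x-D_j)\big\}.$$
Starting from $G_0^y=G_0^*=N_{H_1,\mu^0}$, let $G^y_j=\mathcal T^{y_j}_{j,H_{j+1}}G^y_{j-1}$ and $G_j^*=\mathcal T_{j,H_{j+1}}G^*_{j-1}$. Dynamic programming (Appendix A.1) gives
$$C(y)=G_m^y(z)\quad\text{for }z\ge y_m,\qquad C^*\ge\lim_{z\to\infty}G_m^*(z).\tag{2}$$
All terms in the operators are nonnegative. Hence, if $f\approx_\eta g$ and $H\approx_\eta H'$, then
$$\mathcal T^y_{j,H}f\approx_\eta\mathcal T^y_{j,H'}g,\qquad \mathcal T_{j,H}f\approx_\eta\mathcal T_{j,H'}g.\tag{3}$$
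In particular, relative errors in the costs do not accumulate across stages.

Fix a run of Algorithm 1 with an integrable starting law $\mu$, and treat its thresholds as constants. Draw a new path $S_i\sim\mu$, $S_j=S_{j-1}+D_j$, with fresh tags. Let $A_j$ be the event that this path passes the filters $i+1,\dots,j$. Passing a filter means that the pair (value, tag) is lexicographically below that of the threshold particle. Infinite thresholds are always passed, and $A_i$ is the sure event.

Let $p_j=\mathbb P(A_j)$, and let $\mu_j$ be the law of $S_j$ given $A_j$. Define the *implied costs*
$$\tilde H_j=(b+H_{k+1})\frac{p_{j-1}}{p_k}-b,\qquad i<j\le k+1 .$$
They are nonincreasing in $j$, and $\tilde H_{k+1}=H_{k+1}$.

**Lemma 3 (Inverse optimality).** Suppose $p_k>0$. Let $g_i=c_i+N_{\tilde H_{i+1},\mu}$ with $c_i\ge0$, and let $g_j=\mathcal T^{\hat y_j}_{j,\tilde H_{j+1}}g_{j-1}$. Then for $i<j\le k$,
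$$g_j=\mathcal T_{j,\tilde H_{j+1}}g_{j-1}=c_j+N_{\tilde H_{j+1},\mu_j}\quad\text{for some }c_j\ge0 .$$
Moreover, for $z\le\hat y_k$,
$$g_k(z)\ge(b+H_{k+1})\frac{\tilde H_k}{b+\tilde H_k}\int(z-w)^+\mu_k(dw).\tag{4}$$

### 5.2 The law of the implied costs

Let $\Gamma_d$ be the sum of the first $d$ terms of an i.i.d. standard exponential sequence, with $\Gamma_0=0$.

**Lemma 4 (Exact law).** For all demand laws, $(p_j)_{i\le j\le k}$ has the law of $(\Gamma_{s_j}/\Gamma_{s_i})_{i\le j\le k}$. Consequently, jointly in $j$,
$$\tilde H_j\ \overset{d}{=}\ H_{k+1}+(b+H_{k+1})\frac{\Gamma_{s_{j-1}}-\Gamma_s}{\Gamma_s}.\tag{5}$$
Given the thresholds and their tags, the $s-1$ survivors are i.i.d. with law $\mu_k$.

Take $i=0$, $k=m$ and $\mu=\mu^0$. By (2) and the two lemmas, EchelonCut-Base then returns levels that are exactly optimal for the true demand under holding costs with the law (5).

All the implied costs are read from one random walk. A maximal inequality therefore controls them together, without a union bound over stages.

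**Lemma 5 (Concentration in a block).** Consider block $r$ of Algorithm 2 and condition on the earlier blocks. Let $F$ and $\hat F$ be the distribution functions of $\mu_k$ and $\mu^r$. With probability at least $1-\delta_r$, we have $\tilde H_j\approx_{6\eta}H_j$ for all $i<j\le k+1$, and, pointwise,
$$\hat F\le(1+16\eta)F,\qquad 1-\hat F\le(1+16\eta)(1-F),\tag{6}$$
$$|\hat F-F|\le22\eta(1-F)+6\eta\tau F.\tag{7}$$

### 5.3 Upper bound result

The next lemma shows that passing to the trimmed empirical law costs only a small relative error. This holds even when $H_{k+1}$ is far smaller than $H_k$.

**Lemma 6 (Replenishing).** Let $r<R$, and let $g_k$ be as in Lemma 3. On the event of Lemma 5, there is $\hat c\ge0$ such that $\hat c+N_{H_{k+1},\mu^r}\approx_{90\eta}g_k$.

**Theorem 7 (General inputs).** With probability at least $1-\sum_r\delta_r$, EchelonCut satisfies
$$C(\hat y)\le\exp\Big(192\sum_r\eta_r\Big)\,C^* .$$
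If stage $j$ lies in block $r$, the number of samples of $P_j$ used is at most
$$2\Big(1+\frac b{H_{k_r}}\Big)\Big(1+\frac{H_j}b\Big)\frac{\log(6/\delta_r)}{\eta_r^2}.\tag{8}$$

## 6 Application: periodic-review control

**Dynamics.** The period demands $\xi_0,\xi_1,\dots$ are i.i.d., nonnegative and integrable. Put $\Xi(t)=\sum_{t'<t}\xi_{t'}$. The system starts empty.

A policy specifies the cumulative quantity $Q_j(t)$ dispatched toward stage $j$ by time $t$. This quantity is nondecreasing, vanishes for $t<0$, and depends only on $\xi_0,\dots,\xi_{t-1}$ and independent randomness. For $j\ge2$, the stock $O_j(t)=Q_j(t-L_j)-Q_{j-1}(t)$ must be nonnegative. The stock $O_1(t)$ and backlog $B(t)$ are the positive and negative parts of $Q_1(t-L_1)-\Xi(t)$.

The base-stock policy $y$ is given, for $t\ge0$, by
$$Q_m(t)=y_m+\Xi(t),\qquad Q_j(t)=\big(y_j+\Xi(t)\big)\wedge Q_{j+1}(t-L_{j+1}).$$

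**Costs.** Period $t$ costs
$$\sum_jH_jO_j(t)+bB(t)+\sum_jv_j\big(Q_j(t)-Q_j(t-1)\big),$$
where $v_j\ge0$ covers purchasing and holding in transit. Let $J$ be the expected discounted cost with factor $\gamma\in(0,1)$. For $\gamma=1$, let $J$ be the limit superior of the expected average cost. Define
$$e_j=(1-\gamma)\gamma^{-\Lambda_j}v_j,\qquad H_j'=\gamma^{-\Lambda_{j-1}}H_j+\sum_{l\ge j}e_l,\qquad b'=b-\sum_le_l .$$

**Proposition 8.** Suppose that $b'>0$ and $H'_1\ge\dots\ge H'_m$. Let $C$ and $C^*$ refer to the costs $(H',b')$. If $C(y)\le(1+\varepsilon)C^*$, then $J(y)\le(1+\varepsilon)\inf J$, where the infimum is over all policies.

For $\gamma=1$ the costs are unchanged. For $\gamma<1$ the ordering of $H'$ holds under the usual accounting, in which goods in transit are charged at the upstream rate. Indeed, $v_j\ge H_{j+1}\sum_{t<L_j}\gamma^t$ gives $H'_j-H'_{j+1}\ge\gamma^{-\Lambda_{j-1}}(H_j-H_{j+1})$.

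## 7 Conclusion

The number of samples per stage needed to control a serial system is that of its hardest newsvendor problem, however long the chain.

Several refinements remain open. We do not know whether the factor $\rho_j^3$ in the stagewise bound can be removed, or whether sample average approximation attains our rates. In the period model, our lower bound covers only the cost profiles in Theorem 2(2). Our discounted guarantee assumes an empty initial system.

## A Proofs

### A.1 Proof of (2)

For any plan, we claim that
$$\mathbb E\Big[\sum_{l\le j}H_lO_l+bB\Big]\ge\mathbb E\,G^*_{j-1}(X_j-D_j).$$
For $j=1$ this follows from $X_0\le0\wedge(X_1-D_1)$.

Put $V_j(x)=\mathbb E\,G^*_{j-1}(x-D_j)$. By independence, the right side of the claim equals $\mathbb E V_j(X_j)$. The definition of $\mathcal T$ gives $H_{j+1}O_{j+1}+V_j(X_j)\ge G_j^*(X_{j+1}-D_{j+1})$, which is the inductive step.

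At $j=m$, the cost is therefore at least $\inf_xV_m(x)$. This equals $\lim_{z\to\infty}G_m^*(z)$ because $H_{m+1}=0$. For the base-stock plan, the same induction with $G^y$ holds with equality and gives $C(y)=\mathbb E\,G^y_{m-1}(y_m-D_m)=G^y_m(z)$ for $z\ge y_m$. ∎

### A.2 Proof of Lemma 3

Assume $g_{j-1}=c_{j-1}+N_{\tilde H_j,\mu_{j-1}}$. Let $\nu=\mu_{j-1}*P_j$, which is the law of $S_j$ given $A_{j-1}$. Then
$$V(x):=\mathbb E\,g_{j-1}(x-D_j)=c_{j-1}+N_{\tilde H_j,\nu}(x).$$
Put $\pi=p_j/p_{j-1}=(b+\tilde H_{j+1})/(b+\tilde H_j)$. We have $\nu=\pi\mu_j+(1-\pi)\nu'$, where $\mu_j$ is supported on $[0,\hat y_j]$ and $\nu'$ on $[\hat y_j,\infty)$. The second term is absent if $\pi=1$. Hence the right derivative of $V$ satisfies
$$V'(x)=(b+\tilde H_{j+1})\,\mu_j((-\infty,x])-b\le\tilde H_{j+1}\qquad(x<\hat y_j),$$
$$V'(x)\ge(b+\tilde H_j)\pi-b=\tilde H_{j+1}\qquad(x\ge\hat y_j).$$
So $x\mapsto \tilde H_{j+1}(z-x)+V(x)$ is minimized over $x\le z$ at $z\wedge\hat y_j$. This proves the first identity.

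The right derivative of $g_j$ is $V'$ below $\hat y_j$ and $\tilde H_{j+1}$ from $\hat y_j$ on. It thus agrees with that of $N_{\tilde H_{j+1},\mu_j}$, and the two Lipschitz functions differ by a constant $c_j$. Evaluating at $z=0$ gives
$$c_j=c_{j-1}+b\Big(\int w\,\nu(dw)-\int w\,\mu_j(dw)\Big)\ge c_{j-1}.$$

Finally, for $j=k$ and $z\le\hat y_k$, we have $g_k(z)=V(z)\ge\tilde H_k\,\pi\int(z-w)^+\mu_k(dw)$. This is (4). ∎

### A.3 Proof of Lemma 4

We use induction on $j$. Condition on the thresholds and their tags before stage $j$, and suppose that the particles are i.i.d. with law $\mu_{j-1}$. After the additions they are i.i.d. with law $\nu=\mu_{j-1}*P_j$. If $s_j=s_{j-1}$, then $p_j=p_{j-1}$ and $\mu_j=\nu$.

Otherwise, apply the map $(w,t)\mapsto\nu((-\infty,w))+t\,\nu(\{w\})$ to the tagged particles. It produces i.i.d. uniform variables and almost surely preserves their order. Its value at the threshold particle is $p_j/p_{j-1}$. This ratio is thus the $s_j$-th smallest of $s_{j-1}-1$ uniforms. It has law $\mathrm{Beta}(s_j,s_{j-1}-s_j)$, independently of the earlier thresholds.

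Given an order statistic of an atomless i.i.d. sample, the observations below it are i.i.d. from the law conditioned to lie below it. The values of the survivors are therefore i.i.d. with law $\mu_j$, which completes the induction.

The ratios $\Gamma_{s_j}/\Gamma_{s_{j-1}}$ are independent with the same Beta laws. This proves the first claim, and (5) follows because $s_k=s$. ∎

### A.4 Proof of Lemma 5

For $|\theta|\le1/2$ we have $\mathbb E e^{\theta(\Gamma_1-1)}\le e^{\theta^2}$. So $\exp(\pm\eta(\Gamma_d-d)-\eta^2d)$ are nonnegative supermartingales. By Ville's maximal inequality,
$$|\Gamma_d-d|\le\eta(d+\ell)\quad\text{for all }d\ge0,\tag{9}$$
except with probability $2e^{-\eta^2\ell}=\delta_r/3$. We apply (9) to three walks. Recall that $\eta\ell\ge1$ and $\ell\le\tau s\le s$. In particular, (9) implies $|\Gamma_s-s|\le2\eta s$.

**Implied costs.** Use the representation (5), and assume (9) for $\Gamma$ and for $\Gamma'_d=\Gamma_{s+d}-\Gamma_s$. Fix $i<j\le k$, and put $\omega=(b+H_{k+1})/s$ and $d=s_{j-1}-s$. Then
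$$\omega\ell\le(b+H_k)\tau=H_k\le H_j,\qquad |\omega d-(H_j-H_{k+1})|\le\omega\le\eta H_j .$$
It follows that
$$|\omega\Gamma'_d-(H_j-H_{k+1})|\le\eta\omega(d+\ell)+\eta H_j\le(3+\eta)\eta H_j .$$
Since $\tilde H_j-H_{k+1}=\omega\Gamma'_d\cdot s/\Gamma_s$, we obtain
$$|\tilde H_j-H_j|\le\frac{(3+\eta)\eta+2\eta}{1-2\eta}\,H_j\le5.1\,\eta H_j .$$
Hence $\tilde H_j\approx_{6\eta}H_j$. The case $j=k+1$ is an equality.

**Trimmed law.** Condition on the thresholds and their tags. Write $T=1-F$, and let $Z(x)$ be the number of survivors exceeding $x$. By Lemma 4 and the quantile transform, $Z$ has the law of the process
$$x\mapsto\#\{1\le d<s:\ \Gamma_d<\Gamma_sT(x)\}$$
for a third walk $\Gamma$. In this representation $\Gamma_Z\le\Gamma_sT\le\Gamma_{Z+1}$. Under (9),
$$(1-\eta)Z-\eta\ell\le(1+2\eta)sT,\qquad(1-2\eta)sT\le(1+\eta)(Z+1)+\eta\ell .$$
Therefore
$$|Z-sT|\le4\eta sT+2\eta\ell .$$

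The function $1-\hat F$ is $(Z-u)/M$ clipped to $[0,1]$. We have $2\eta\ell\le u\le3\eta\ell$ and $M+u+2\eta\ell\le(1-4\eta)s$. Thus
$$Z-u\le(1+4\eta)sT,\qquad M+u-Z\le(1-4\eta)sF .$$
Dividing by $M\ge(1-10\eta)s$ proves (6).

Clipping can only reduce the distance to $T$. So
$$|\hat F-F|\le\frac{|Z-sT|+u+(s-M)T}{M}\le\frac{14\eta T+5\eta\tau}{1-10\eta}\le16\eta T+6\eta\tau .$$
Since $\tau\le T+\tau F$, this proves (7). ∎

### A.5 Proof of Lemma 6

Write $H=H_{k+1}\in(0,b]$, $g=g_k$, $\hat N=N_{H,\mu^r}$ and $T=1-F$. By Lemma 3,
$$g(z)=c_k+H\int_{-\infty}^zF+b\int_z^\infty T,\qquad c_k\ge0.\tag{10}$$
Let $a$ be the smallest $b/(b+H)$-quantile of $\mu_k$. It minimizes $g$, and $a\le\hat y_k$.

By (6), $\hat N(a)\le(1+16\eta)g(a)$. Set $\hat c=(g(a)-\hat N(a))^+$ and $\Delta=\hat c+\hat N-g$. Then $0\le\Delta(a)\le16\eta g(a)$.

The right derivative of $\Delta$ is $(b+H)(\hat F-F)$. It vanishes on $[\hat y_k,\infty)$, because both laws are supported on $[0,\hat y_k]$.

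Fix $z$, and let $z_1\le z_2$ be the points $a$ and $z\wedge\hat y_k$ in increasing order. Both $g(z_1)$ and $g(z_2)$ are at most $g(z)$, since $a$ is a minimizer and $g$ increases beyond $\hat y_k$. From (10) and $H\le b$,
$$(b+H)\int_{z_1}^{z_2}T\le2g(z_1).$$
Since $\tilde H_k\approx_{6\eta}H_k$, we have $\tilde H_k/(b+\tilde H_k)\ge\tau/2$. So (4) gives
$$(b+H)\,\tau\int_{z_1}^{z_2}F\le2g(z_2).$$
Integrating (7) now yields
$$|\Delta(z)|\le(16+44+12)\,\eta\,g(z)=72\,\eta\,g(z).$$
For $\eta\le1/200$ this implies $\hat c+\hat N\approx_{90\eta}g$. ∎

### A.6 Proof of Theorem 7

Work on the intersection of the events of Lemma 5, and put $E_r=96(\eta_1+\dots+\eta_r)$. We claim that for each $0\le r<R$ there is $\hat c_r\ge0$ such that the function $f_r=\hat c_r+N_{H_{k_r+1},\mu^r}$ satisfies both
$$f_r\approx_{E_r}G^{\hat y}_{k_r}\qquad\text{and}\qquad f_r\approx_{E_r}G^*_{k_r}.$$
For $r=0$, take $\hat c_0=0$.

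Assume the claim for $r-1$, and apply Lemma 3 to block $r$ with $c_i=\hat c_{r-1}$. Since $\hat c_{r-1}\ge0$, we have $g_i\approx_{6\eta_r}f_{r-1}$. Each $g_j$ arises from $g_{j-1}$ both by the threshold operator and by the optimal operator. Applying (3) along each of these two recursions gives
$$g_k\approx_{E_{r-1}+6\eta_r}G_k^{\hat y}\qquad\text{and}\qquad g_k\approx_{E_{r-1}+6\eta_r}G_k^* .$$
If $r<R$, Lemma 6 now gives the claim for $r$. If $r=R$, we obtain $G_m^{\hat y}\le e^{2E_R}G_m^*$. Letting $z\to\infty$ and using (2) proves the cost bound.

Stage $j$ uses $s_{j-1}-1\le s(b+H_j)/(b+H_{k+1})$ samples, and $s\le2\ell/\tau=2\ell(1+b/H_k)$. This proves (8). ∎

### A.7 Upper bounds in Theorems 1 and 2

By Theorem 7, it suffices to have $\sum_r\eta_r\le\varepsilon/300$ and $\sum_r\delta_r\le\delta$, since $e^{0.64\varepsilon}\le1+\varepsilon$. Empty blocks are omitted below.

**Theorem 1(1).** Use the blocks $\{j:H_j>b\}$ and $\{j:H_j\le b\}$, with $\eta_r=\varepsilon/600$ and $\delta_r=\delta/2$. In each block, one of the two bracketed factors in (8) is at most $2$, and the other is at most $\max_l\kappa_l$.

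**Theorem 1(2).** Split the second block further according to the value of $\lfloor\log_2((b\wedge H_1)/H_j)\rfloor$. Stage $j$ then lies in a block $r\le\rho_j$, and $1+b/H_{k_r}\le2(1+b/H_j)$. Take $\eta_r=\varepsilon/(1500\,r^{5/4})$ and $\delta_r=\delta/(2r^2)$. These are admissible because $\sum_r r^{-5/4}<5$. The bound (8) becomes
$$O\big(\kappa_j\,r^{5/2}\varepsilon^{-2}\log(12r^2/\delta)\big)=O(\kappa_j\rho_j^3n_0).$$

**Theorem 2.** Sum disjoint groups of $L_j$ period samples to form independent samples of each $P_j$. This gives part 1.

For part 2, use the blocks of Theorem 1(2). There are at most $1+\log_2(H_1/H_m)$ of them. A block with first stage $l$ has total lead time at most $LH_l/H_1$, by the assumption on the costs. Its stages have $\kappa_j\le4b/H_j\le8b/H_l$. So each block contributes at most $8Lb/H_1$ to $\sum_jL_j\kappa_j$, and part 1 gives the stated bound. ∎

### A.8 Lower bounds in Theorems 1 and 2

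The Bretagnolle–Huber inequality [Tsybakov, 2009, Chapter 2] states that $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $A$. Suppose no $y$ is $(1+\varepsilon)$-optimal for both of two instances. If an $(\varepsilon,\delta)$-accurate learner exists, the two laws of its data must then satisfy
$$\mathrm{KL}\ge\log\frac1{4\delta}\ge\frac13\log\frac1\delta.\tag{11}$$

**Theorem 1(3).** Fix $j$. Set $D_l=0$ for $l\ne j$, and let $D_j\sim\mathrm{Bernoulli}(q)$. For any $y$, the position $x=X_j$ is a constant that does not depend on $q$, and $\sum_{l\le j}O_l-B=x-D_j$. Since $H_l\ge H_j$ for $l\le j$, we get $C(y)\ge N_{H_j,P_j}(x)$. Equality holds if $y_l=0$ for $l<j$ and $y_l=x$ for $l\ge j$.

We now apply the two-point argument for the newsvendor. Put $\tau=H_j/(b+H_j)$, so that $\tau(1-\tau)=1/\kappa_j$, and let $q_\pm=\tau\pm3\varepsilon/\kappa_j$. The function $N_{H_j,P_j}$ is nonincreasing below $0$ and nondecreasing above $1$. On $[0,1]$ it has slope $(b+H_j)(\tau-q)$. So the two excess costs of any $y$ sum to at least $3\varepsilon(b+H_j)/\kappa_j$.

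The two optimal costs are at most $H_j(1-q_+)$ and $bq_-$, and each of these is at most $(b+H_j)/\kappa_j$. Hence no $y$ is $(1+\varepsilon)$-optimal for both instances.

The divergence per sample of $P_j$ is at most
$$\frac{(q_+-q_-)^2}{q_-(1-q_-)}\le\frac{72\,\varepsilon^2}{\kappa_j},$$
and the other samples contribute nothing. Now (11) gives $n_j\ge n_0\kappa_j/216$.

**Theorem 2(2).** Let the period demand be $\mathrm{Bernoulli}(q)$. Define $q_0$ by $(1-q_0)^L=b/(b+H_1)$, and put $a=Lq_0$. Then $a\le\log(1+H_1/b)\le H_1/b\le1$.

*Step 1: at $q_0$, every $y$ costs at least $ba$.* Let $w_j=(b+H_1)(1-q_0)^{\Lambda_j}$. Bernoulli's inequality and the assumption on the costs give
$$w_j=b\,(1+H_1/b)^{1-\Lambda_j/L}\le b+H_1(1-\Lambda_j/L)\le b+H_{j+1}.$$
We show by induction that $G_j^*(z)\ge b(q_0\Lambda_j-z)+w_jz^+$. For $j=0$ this is an equality.

For the step, note that $\mathbb E(x-D_j)^+\ge(1-q_0)^{L_j}x^+$. So for $x\le z$,
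$$H_{j+1}(z-x)+\mathbb E\,G^*_{j-1}(x-D_j)\ge b(q_0\Lambda_j-z)+(b+H_{j+1})(z-x)+w_jx^+ .$$
The last two terms sum to at least $w_jz^+$, as required. Since $w_m=b$, we conclude that $G_m^*\ge ba$, and (2) finishes the step.

*Step 2: two nearby instances.* Let $\psi(\theta)=\log(1-q_0+q_0e^\theta)$ and $\eta=16\varepsilon\le1/16$. Set $q_\pm=\psi'(\pm\eta)$, and write $C_\pm$ for the corresponding costs. On $[-\eta,\eta]$, both $\psi''$ and $\psi'''$ are at most $2q_0$. In particular, $q_++q_-\le2q_0(1+\eta^2)$.

Relative to $q_0$, the likelihood ratios of $L$ period demands with sum $S$ are $e^{\pm\eta S-L\psi(\pm\eta)}$. By the AM–GM inequality, their sum is at least
$$2e^{-a(\cosh\eta-1)}\ge2(1-\eta^2).$$
Realized costs are nonnegative, so Step 1 gives
$$C_+(y)+C_-(y)\ge2ba(1-\eta^2)\ge ba\,(2-\eta/8)\quad\text{for every }y.\tag{12}$$

The levels $(0,\dots,0)$ cost $bLq_-$ under $q_-$. Under $q_+$, the levels $(\infty,\dots,\infty,1)$ cost
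$$bLq_++(b+H_1)(1-q_+)^L-b=bLq_+-b\big(1-e^{-L\psi(\eta)}\big)\le bLq_+-ba\eta/2,$$
where we used $\psi(\eta)\ge q_0\eta$. Therefore $C_+^*+C_-^*\le ba(2-3\eta/8)$, and so
$$(1+\varepsilon)(C_+^*+C_-^*)\le ba\,(2-\eta/4).$$
By (12), no $y$ is $(1+\varepsilon)$-optimal for both instances.

The divergence per sample is at most $\frac12(2\eta)^2\cdot2q_0\le1024\,\varepsilon^2H_1/(bL)$. Now (11) gives the lower bound. ∎

### A.9 Proof of Proposition 8

Fix a policy. For each $t\ge L$, put $t_j=t-\Lambda_j$ and
$$X_j=Q_j(t_j)-\Xi(t_j),\qquad D_j=\Xi(t_{j-1})-\Xi(t_j),\qquad X_0=-B(t).$$
This is a plan, because $X_j$ is determined before the demands in $D_j$ occur. Its stocks are $O_j(t_{j-1})$ and its backlog is $B(t)$. For a base-stock policy it is the base-stock plan.

As $t$ ranges over $t\ge L$, these plans count every nonzero stock exactly once, since the system starts empty. They count every backlog except $B(t)=\Xi(t)$ for $t<L$, which does not depend on the policy. Telescoping also gives
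$$Q_j(t_j)=\sum_{l\le j}O_l(t_{l-1})-B(t)+\Xi(t).\tag{13}$$

**Discounted cost.** By Tonelli's theorem, the discounted dispatch cost of stage $j$ equals
$$(1-\gamma)v_j\sum_{t\ge0}\gamma^tQ_j(t)=e_j\sum_{t\ge L}\gamma^tQ_j(t_j).$$
Substituting (13) yields
$$J=J_0+\sum_{t\ge L}\gamma^t\,\mathbb E\Big[\sum_jH_j'O_j(t_{j-1})+b'B(t)\Big],$$
where
$$J_0=b\sum_{t<L}\gamma^t\,\mathbb E\,\Xi(t)+\Big(\sum_je_j\Big)\sum_{t\ge L}\gamma^t\,\mathbb E\,\Xi(t)\ \ge0 .$$
Thus $J\ge J_0+\gamma^LC^*/(1-\gamma)$ for every policy, while $J(y)=J_0+\gamma^LC(y)/(1-\gamma)$. The claim follows.

**Average cost.** Put $J_0=\mathbb E\xi_0\sum_jv_j$. The base-stock policy has $Q_j(T)\le y_m+\Xi(T)$, so $J(y)\le J_0+C(y)$.

Every policy has $Q_j(T)\ge\Xi(T)-B(T)$. Its expected cost through time $T$ is therefore at least
$$(T-L+1)\,C^*+TJ_0-\mathbb EB(T)\sum_jv_j .$$
If $J$ is finite, then $\mathbb EB(T)/T\to0$ along a subsequence. Hence $J\ge J_0+C^*$, and the claim follows. ∎
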